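# Local optima of shape optimization problems with non-smooth PDE constraints: $C^2$ versus $H^s$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a tracking type shape optimization problem whose state equation contains a monotone, locally Lipschitz nonlinearity. The admissible domains are sublevel sets of $C^2$ shape functions, so each norm on these functions produces a notion of local optimum. We determine which Sobolev norms produce the same one. For shapes whose boundary does not touch the observation set and for $0\le s<t\le2$, local optimality in $H^t$ implies local optimality in $H^s$, for all data, if and only if $s>1$. In fact, a shape that is optimal under $C^2$-small deformations is optimal among all open sets that differ from it only near its boundary. Neither differentiability nor a second order condition is required. Under sign conditions, optimality extends to all open sets that are close in measure. The proof rests on a replacement theorem that does not involve the objective. Every rough competitor can be exchanged for a smooth one, and the area saved is at least any prescribed multiple of the change in the state.

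## 1. Introduction

The meaning of local optimality depends on the competitors that are allowed. Shape derivatives compare a domain with its smooth deformations. Level set and fixed domain methods also admit competitors with cracks, holes and additional components. If the objective contains no perimeter term, nothing obviously makes these expensive, and under Dirichlet conditions even holes of negligible area can change the state [11].

For semilinear energies, Brezis and Nirenberg [8] proved that local minimizers in $C^1$ are local minimizers in $H^1$. In shape optimization, a coercive shape Hessian yields minimality among smooth perturbations, but this may fail to extend to non-smooth ones [12]. The usual route to non-smooth competitors is the selection principle [10], which applies regularity theory to a penalized problem. It has been carried out for functionals driven by the perimeter [1] and for the Faber–Krahn inequality [7]. The closest result of this kind is [3], which covers a Faber–Krahn type energy with a state dependent perturbation that has a small coefficient. Free boundary regularity for objectives that are not energies was obtained in [9], for a linear equation and an affine cost under sign conditions. We know of no published Brezis–Nirenberg type theorem for tracking functionals.

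This paper addresses the problem
$$
\min_{E\subset A\subset D}\ J(A):=\int_E(y_A-y_d)^2\,dx+\alpha|A|,\qquad -\Delta y_A+\beta(y_A)=f\ \text{ in }A,\quad y_A=0\ \text{ on }\partial A,
$$
studied by Betz [4, 5, 6] in a planar holdall domain $D$. Two of its features obstruct the above arguments:

- $\beta$ is only locally Lipschitz, so a shape Hessian need not exist;
- $J$ is not the energy of the state equation, so modified states cannot serve as competitors.

In the functional variational approach [20, 4], the admissible sets are $\Omega_g:=\{x\in D:g(x)<0\}$, where $g$ belongs to
$$
\mathcal F_{\mathfrak s}:=\{g\in C^2(\bar D):\ g<0\text{ in }E,\ \ |g|+|\nabla g|>0\text{ in }D,\ \ g>0\text{ on }\partial D\}.
$$
The approximation theory of [4] concerns local optima of $g\mapsto J(\Omega_g)$ in the $L^2(D)$ norm. It is noted in [4, Rem. 2.13] that the $H^1(D)$ norm gives a larger class, which the method does not reach. The geometric meaning of $L^2$-local optimality is left open in [4, Rem. 2.14]; see [6] for a related notion based on restricted variations. We therefore ask: *which norms on $\mathcal F_{\mathfrak s}$ have the same local optima?*

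For shape functions that are negative on $\bar E$, the answer is as follows (Theorems 5.1 and 5.3).

- The norms of $C^2$, of $H^s$ with $1<s\le2$, and of $L^\infty$ all have the same local optima.
- The norms of $H^s$ with $0\le s\le1$ give notions that differ from this one and from each other.
- Under sign conditions all these notions coincide. This happens, for instance, if $f\ge\beta(0)$ and the optimal state does not exceed $y_d$.

Our main tool is Theorem 4.4. It replaces an arbitrary open set near a smooth domain $\Omega$ by a $C^2$-small deformation of $\Omega$. The deformation is selected by a variational inequality on a compact set of boundary functions, so no regularity theory for weak free boundaries is needed.

The two sets are compared through a relative energy. Such quantities are familiar from Bernoulli problems, see e.g. [21], and they replace regularity theory in the work [16] on the perimeter. We also use the quotient of adjoint and state, as in the higher order boundary Harnack principle [13, 9].

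Section 2 contains the setting, the geometric meaning of $L^2$-local optimality and the regularity of local optima. In section 3 we construct the smooth comparison shapes, and section 4 proves the replacement theorem. The main results are in section 5.

## 2. The shape optimization problem

**Assumption 2.1 (The data).** The domain $D\subset\mathbb R^2$ is bounded and of class $C^{1,1}$, and $E$ is a domain with $\bar E\subset D$. The function $\beta:\mathbb R\to\mathbb R$ is nondecreasing and locally Lipschitz. Moreover, $f$ is Lipschitz on $\bar D$, $y_d\in L^\infty(E)$ and $\alpha>0$.

Subtracting a constant from $\beta$ and $f$, we assume $\beta(0)=0$. We fix $\gamma\in(0,1)$ and write $\|\cdot\|_{j,\gamma}$ for Hölder norms, $\|\cdot\|_q$ for $L^q$ norms and $\nu$ for the outer normal. A *deformation* is a $C^2$ diffeomorphism of $\mathbb R^2$ that equals the identity outside a compact subset of $D\setminus\bar E$. Standard elliptic estimates are taken from [15].

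### 2.1. The state equation on open sets

For any open $A\subset D$, let $y_A\in H^1_0(A)\cap L^\infty(A)$ be the weak solution of the state equation, extended by zero. Thus $J(A)$ is defined for all open sets with $E\subset A\subset D$.

**Lemma 2.2.** *Let $\Omega\Subset D$ be open and of class $C^2$.*

1. *There is $M_0$ with $|y_A|\le M_0$ for all open $A\subset D$. If $f\ge0$, then $y_A\ge0$ and $-\Delta y_A+\beta(y_A)\le f$ in $D$.*
2. *If $y_{A_n}\to y_\Omega$ in $L^2(D)$, then $y_{A_n}\to y_\Omega$ in $H_0^1(D)$, and $y_{A_n}^\pm\le y_\Omega^\pm+o(1)$ uniformly.*
3. *If $|A_n\triangle\Omega|\to0$ and each $\phi\in C_c^\infty(\Omega)$ is an $H^1$ limit of functions $\phi_n\in H^1_0(A_n)$, then $y_{A_n}\to y_\Omega$ in $L^2(D)$.*

*Proof.* Test with $\phi\min\{y_A^\pm/t,1\}$, where $0\le\phi\in C_c^\infty(\mathbb R^2)$, and let $t\searrow0$. This gives
$$-\Delta y_A^\pm\le\pm(f-\beta(y_A))1_{\{\pm y_A>0\}}\le\|f\|_\infty\quad\text{in }\mathbb R^2,$$
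and the maximum principle yields the first claim.

It also follows that $y_A^\pm(x)$ exceeds its mean over $B_r(x)$ by at most $Cr^2$. Since $y_\Omega$ is uniformly continuous, the inequality in the second claim follows. Strong convergence is a consequence of $\int|\nabla y_A|^2=\int(f-\beta(y_A))y_A$.

In the third claim, any weak $H^1$ cluster point vanishes a.e. outside $\Omega$, so it lies in $H_0^1(\Omega)$. Testing with $\phi_n$ identifies it as $y_\Omega$. ∎

Let $L$ be the Lipschitz constant of $\beta$ on $[-M_0-1,M_0+1]$. A *slope* for a pair $(u,v)$ is a measurable $\zeta$ with $0\le\zeta\le L$ and $\beta(u)-\beta(v)=\zeta(u-v)$.

### 2.2. Local optimality

**Definition 2.3.** Let $\mathcal X\supset C^2(\bar D)$ be a normed space. We call $\bar g\in\mathcal F_{\mathfrak s}$ an *$\mathcal X$-local optimum* if $J(\Omega_{\bar g})\le J(\Omega_g)$ for all $g\in\mathcal F_{\mathfrak s}$ in some $\mathcal X$-neighbourhood of $\bar g$.

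A weaker norm gives a stronger property. The next observation identifies the notion sought in [4, Rem. 2.14].

**Proposition 2.4.** *A function $\bar g\in\mathcal F_{\mathfrak s}$ is an $L^2$-local optimum if and only if $J(\Omega_{\bar g})\le J(\Omega_g)$ for all $g\in\mathcal F_{\mathfrak s}$ with $|\Omega_g\triangle\Omega_{\bar g}|$ small enough.*

*Proof.* Zero sets of functions in $\mathcal F_{\mathfrak s}$ are null sets. Hence $g_n\to\bar g$ in $L^2$ implies $|\Omega_{g_n}\triangle\Omega_{\bar g}|\to0$.

Conversely, the functions $\lambda g$ with $0<\lambda\in C^\infty(\bar D)$ lie in $\mathcal F_{\mathfrak s}$ and generate $\Omega_g$. Their $L^2$ closure contains $\bar g1_{\{g\bar g>0\}}$, whose distance to $\bar g$ is at most $\|\bar g\|_\infty|\Omega_g\triangle\Omega_{\bar g}|^{1/2}$. ∎

### 2.3. Regularity of local optima

Given $\Omega$, we write $\Gamma:=\partial\Omega$ and $\bar y:=y_\Omega$. For measurable $0\le\zeta\le L$, the adjoint state $p_\zeta\in H_0^1(\Omega)$ solves
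$$-\Delta p_\zeta+\zeta p_\zeta=2\cdot1_E\,(y_d-\bar y).$$

**Definition 2.5.** A domain $\Omega$ with $\bar E\subset\Omega\Subset D$ is *regular* if it is of class $C^{2,\gamma}$ and $\nabla\bar y\ne0$ on $\Gamma$.

**Proposition 2.6.** *Let $\bar g$ be a $C^2$-local optimum with $\bar g<0$ on $\bar E$. Then $\Omega:=\Omega_{\bar g}$ is regular, $y_d\not\equiv\bar y$ in $E$, and*
$$J(\Omega)\le J(\Phi(\Omega))\quad\text{for all deformations }\Phi\text{ close to the identity in }C^2.\tag{2.1}$$

*Proof.* The competitors $\bar g\circ\Phi^{-1}$ give (2.1). A component of $\Omega$ not containing $E$ could be shrunk, so $\Omega$ is connected. Moreover, $\bar y\in W^{2,q}(\Omega)$ for all $q<\infty$.

*(I) First variation.* Let $V\in C_c^\infty(D\setminus\bar E;\mathbb R^2)$, $\Phi_t:=\mathrm{id}+tV$ and $y_t:=y_{\Phi_t(\Omega)}$. Pulling back the equation and using the monotonicity of $\beta$, we get $\|y_t\circ\Phi_t-\bar y\|_{H^1(\Omega)}\le Ct$. Along a sequence $t\searrow0$, the quotients $(y_t\circ\Phi_t-\bar y)/t$ converge weakly to some $\dot y\in H^1_0(\Omega)$, and slopes for $(y_t,\bar y)$ converge weakly-$*$ to some $\zeta$.

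By interior estimates, $y_t\to\bar y$ in $C^1_{\rm loc}(\Omega)$. Therefore
$$(y_t-\bar y)/t\to z:=\dot y-V\cdot\nabla\bar y\in H^1(\Omega)\quad\text{in }L^2_{\rm loc}(\Omega).$$
We have $-\Delta z+\zeta z=0$ in $\Omega$ and $z=-\partial_\nu\bar y\,V\cdot\nu$ on $\Gamma$. By (2.1) and Green's formula,
$$0\le\alpha\int_\Gamma V\cdot\nu-2\int_E(y_d-\bar y)z=\int_\Gamma(\alpha-\partial_\nu\bar y\,\partial_\nu p_\zeta)\,V\cdot\nu.\tag{2.2}$$
Here $\zeta$ may depend on $V$. The choice $V\cdot\nu<0$ shows that $y_d\not\equiv\bar y$.

*(II) Separation.* Let $d:=\operatorname{dist}(\cdot,\Gamma)$. Comparison with the torsion function gives $|p_\zeta|\le Cd$. Hence, for some $C_0$, all $p_\zeta$ belong to
$$\mathcal A:=\{p\in H^2(\Omega)\cap H_0^1(\Omega):|\Delta p|\le C_0d\}.$$
The set $\{\alpha-\partial_\nu\bar y\,\partial_\nu p:p\in\mathcal A\}$ is convex and compact in $L^2(\Gamma)$, and the functions $V\cdot\nu$ are dense there. If this set did not contain $0$, strict separation would contradict (2.2). So some $p\in\mathcal A$ satisfies
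$$\partial_\nu\bar y\,\partial_\nu p=\alpha\quad\text{on }\Gamma.$$
Both factors are continuous, so $\nabla\bar y\ne0$ on $\Gamma$. By Lemma A.1, we may modify $p$ without changing its Cauchy data so that $\Delta p$ is Lipschitz.

*(III) Regularity.* Let $U\subset\Omega$ be a simply connected $C^2$ domain that agrees with $\Omega$ near a given point of $\Gamma$. Let $\Psi$ map the unit disc conformally onto $U$. By the Kellogg–Warschawski theorem [17, Thms. 3.5, 3.6], $\Psi$ is $C^{1,\gamma}$ on the closed disc and $\Psi'\neq0$ there.

The functions $\bar y\circ\Psi$ and $p\circ\Psi$ vanish on an open arc and have $C^{0,\gamma}$ Laplacians. They are therefore $C^{2,\gamma}$ up to that arc, and the product of their normal derivatives is $\alpha|\Psi'|^2$. Thus the harmonic function $\log|\Psi'|$ has $C^{1,\gamma}$ boundary values on the arc, and it is $C^{1,\gamma}$ up to it. By the Cauchy–Riemann equations, $\Psi''/\Psi'$ is $C^{0,\gamma}$ up to the arc. Hence $\Gamma$ is of class $C^{2,\gamma}$. ∎

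## 3. The smooth comparison shapes

In this section and the next, $\Omega$ is any regular domain. No optimality is assumed.

### 3.1. A compact family of deformations

Fix $X\in C_c^\infty(D\setminus\bar E;\mathbb R^2)$ with $X\cdot\nu>0$ on $\Gamma$. Fix also a bounded linear extension operator $\mathsf P$ from $C^2(\bar\Omega)$ to the $C^2$ functions supported in a compact subset of $D$. For $x\in\Gamma$, put
$$T(x,t):=x+tX(x),\qquad \pi(T(x,t)):=x,\qquad N_\tau:=T(\Gamma\times(-\tau,\tau)).$$
Choose $\tau_0>0$ so that, for $|t|\le2\tau_0$, $T$ is a diffeomorphism onto its image and $\partial_t(\mathsf P\bar y\circ T)\ne0$. Let $\sigma=\pm1$ be the locally constant function on $N_{\tau_0}$ with $\sigma\bar y>0$ in $\Omega\cap N_{\tau_0}$. On $\Gamma$ we define the positive $C^{1,\gamma}$ functions
$$\rho_0:=|\nabla\bar y|^{-2},\qquad m_0:=2\rho_0\,X\cdot\nu.$$

Given $M,R\ge1$ and $\eta>0$, consider the compact convex subset of $C(\Gamma)$
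$$\mathcal K:=\{k\in C^{1,\gamma}(\Gamma):\|k\|_{1,\gamma}\le R,\ \|k\|_\infty\le\eta\}.$$
For $k\in\mathcal K$, let $w\in C^{2,\gamma}(\bar\Omega)$ solve
$$\Delta w=0\ \text{ in }\Omega,\qquad m_0(\partial_\nu w+Mw)=k\ \text{ on }\Gamma,$$
see [15, Thm. 6.31]. We set
$$\Phi=\Phi_k:=\mathrm{id}+(\mathsf Pw)X,\quad\Omega_k:=\Phi(\Omega),\quad v:=y_{\Omega_k},\quad Y:=v\circ\Phi,\quad d:=\operatorname{dist}(\cdot,\partial\Omega_k).$$

In this section, $o(1)$ refers to $\eta\to0$ with $M,R$ fixed, uniformly in $k\in\mathcal K$. The constants $c,C,C_1>0$ are **independent of $M$ and $R$**, provided that $\eta$ is small enough in terms of $M$ and $R$.

The maximum principle gives $\|w\|_\infty\le C\eta$, and $\|w\|_{2,\gamma}$ is bounded in terms of $M,R$. By interpolation, $\|w\|_{C^2}=o(1)$. So $\Phi$ is a deformation and $\partial\Omega_k=\{T(x,w(x)):x\in\Gamma\}$. In particular, $\pi\circ\Phi=\mathrm{id}$ on $\Gamma$.

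**Lemma 3.1.**

1. *If $z\in C^{2,\gamma}(\bar\Omega_k)$ vanishes on $\partial\Omega_k$, then $\|z\circ\Phi\|_{2,\gamma}\le C\|\Delta z\|_{0,\gamma}$.*
2. *We have $\|Y-\bar y\|_{H^1(\Omega)}\le C\|w\|_{H^1(\Omega)}$ and $\|Y-\bar y\|_{2,\gamma}=o(1)$. The maps $k\mapsto w$ and $k\mapsto Y$ are continuous from $\mathcal K$ to $C^2(\bar\Omega)$.*
3. *The function $\rho_k:=|\nabla v|^{-2}\circ\Phi$ on $\Gamma$ satisfies $\|\rho_k-\rho_0-k\|_{1,\gamma}=o(1)$.*

*Proof.* 1. With $\hat z:=z\circ\Phi$ and $a:=D\Phi^{-1}D\Phi^{-T}$, the chain rule gives
$$(\Delta z)\circ\Phi=a:D^2\hat z-\sum_l(D\Phi^{-T}\nabla\hat z)_l\ a:D^2\Phi^l.$$
Here $\|a-I\|_{C^1}=o(1)$. Since $w$ is harmonic,
$$a:D^2\Phi^l=(a-I):D^2\Phi^l+2\nabla w\cdot\nabla X^l+w\Delta X^l=o(1)\quad\text{in }C^{0,\gamma}(\bar\Omega).$$
Consequently,
$$\|\Delta\hat z-(\Delta z)\circ\Phi\|_{0,\gamma}\le o(1)\|\hat z\|_{2,\gamma}.\tag{3.1}$$
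The Schauder estimate on the fixed domain $\Omega$ proves the claim.

2. With $j:=\det D\Phi$, we have $-\operatorname{div}(ja\nabla Y)+j\beta(Y)=j\,f\circ\Phi$, and
$$|ja-I|+|j-1|+|f\circ\Phi-f|\le C(|w|+|\nabla w|).$$
Subtracting the equation for $\bar y$ and testing with $Y-\bar y$ gives the $H^1$ estimate.

Elliptic regularity gives $v\in C^{2,\gamma}(\bar\Omega_k)$. By part 1, $\|Y\|_{2,\gamma}\le C(1+\|Y\|_{0,\gamma})$, so $\|Y\|_{2,\gamma}\le C$ by interpolation. Hence $f\circ\Phi-\beta(Y)$ is uniformly Lipschitz and converges uniformly to $f-\beta(\bar y)$. It therefore converges in $C^{0,\gamma}$. Now (3.1) and the Schauder estimate yield $\|Y-\bar y\|_{2,\gamma}=o(1)$. Continuity in $k$ follows from the $C^{2,\gamma}$ bounds and uniqueness.

3. We have $\rho_k=(\partial_\nu Y)^{-2}|D\Phi^{-T}\nu|^{-2}$. The matrix $B:=D\Phi-I=X\otimes\nabla w+w\,DX$ is $o(1)$ in $C^1$, and it is bounded in $C^{1,\gamma}$ in terms of $M,R$. Products of two of its entries are thus $o(1)$ in $C^{1,\gamma}$, and so is $w$. Taylor's formula gives, in $C^{1,\gamma}(\Gamma)$,
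$$|D\Phi^{-T}\nu|^{-2}=1+2\nu\cdot B\nu+o(1)=1+2(X\cdot\nu)\partial_\nu w+o(1).$$
By part 2, $\rho_k=\rho_0+m_0\partial_\nu w+o(1)=\rho_0+k+o(1)$. ∎

We extend $\nabla v|_{\Omega_k}$ to $\mathbb R^2$ by $b:=\nabla\big((\mathsf PY)\circ\Phi^{-1}\big)$. Since $(\mathsf PY)\circ\Phi^{-1}=\mathsf P\bar y+o(1)$ in $C^2$,
$$\|b\|_{C^1}\le C,\qquad|b|\ge c\ \text{ in }N_{\tau_0},\qquad\sigma v\ge c\,d\ \text{ in }\Omega_k\cap N_{\tau_0}.\tag{3.2}$$

**Lemma 3.2 (The quotient of adjoint and state).** *Let $p\in H_0^1(\Omega_k)$ solve $-\Delta p+\zeta p=\varphi$, where $0\le\zeta\le L$ and $|\varphi|\le d$. Then*
$$\|p\|_{W^{1,\infty}(\Omega_k)}+\|p/v\|_{W^{1,\infty}(\Omega_k\cap N_{\tau_0})}+\|(p/v)\circ\Phi\|_{C^{1,\gamma}(\Gamma)}\le C_1.$$

*Proof.* By Lemma 3.1.1, the torsion function of $\Omega_k$ is at most $Cd$. Hence $|p|+|\Delta p|\le Cd$. Lemma A.1 gives $p=p_1+p_2$, where $\Delta p_1$ is uniformly Lipschitz, $|p_2|\le Cd^3$ and $|\nabla p_2|\le Cd^2$. By (3.2), $p_2/v$ has a bounded gradient in $\Omega_k\cap N_{\tau_0}$ and vanishes on $\partial\Omega_k$.

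By Lemma 3.1, $p_1\circ\Phi$ and $Y$ are bounded in $C^{2,\gamma}(\bar\Omega)$. Each of them can be written as $z(T(x,t))=t\int_0^1\partial_t(z\circ T)(x,rt)\,dr$. For $z=Y$ the integral stays away from zero. So their quotient is bounded in $C^{1,\gamma}(\bar\Omega\cap N_{2\tau_0})$. ∎

### 3.2. Choice of the comparison shape

For an open set $A\subset D$ and $k\in\mathcal K$, put
$$u:=y_A,\quad e:=u-v,\quad\chi:=1_A-1_{\Omega_k},\quad G:=\nabla u-1_Ab,\quad\ell:=\chi|b|^2-|G|^2.$$
Since $\nabla u=0$ a.e. outside $A$ and $\nabla v=1_{\Omega_k}b$, we have
$$\nabla e=G+\chi b,\qquad\ell=2b\cdot\nabla e-|\nabla u|^2+|\nabla v|^2.\tag{3.3}$$

Let $\tau\in(0,\tau_0)$ and $\theta\in C_c^\infty(N_\tau)$, with $0\le\theta\le1$ and $\theta=1$ in $N_{\tau/2}$. We take $\eta$ so small that $|w|<\tau/4$. The displacement of $A$ relative to $\Omega_k$ is measured by the functional
$$\mu^A_k(h):=\int\theta\,(h\circ\pi)\,\ell\,dx,\qquad h\in C(\Gamma).$$
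We write $\|\mu\|_*:=\sup\{\mu(h):\|h\|_{1,\gamma}\le1\}$.

**Lemma 3.3.** *There is $M\ge1$ such that, for all $R,\tau$ and all sufficiently small $\eta$,*
$$\mu_k^\Omega(k)<0\qquad\text{for all }k\in\mathcal K\setminus\{0\}.$$

*Proof.* For $A=\Omega$ we have $G=1_\Omega(\nabla\bar y-b)$. In $\Omega$, $b\circ\Phi=D\Phi^{-T}\nabla Y$ and $|b-b\circ\Phi|\le C|w|$. Lemma 3.1.2 thus gives $\|G\|_2\le C\|w\|_{H^1(\Omega)}$.

For $t$ between $0$ and $w(x)$, the Jacobian of $T$ is $X\cdot\nu+O(|w|)$, and $|b\circ T|^2=1/\rho_k+O(|w|)$. Using $|k|\le\eta$, we obtain
$$\mu_k^\Omega(k)\le-\int_\Gamma m\,w(\partial_\nu w+Mw)+C\eta\|w\|^2_{H^1(\Omega)},\qquad m:=m_0\,X\cdot\nu/\rho_k.$$

As $\rho_k=\rho_0+o(1)$ in $C^1$, $m$ has an extension to $\Omega$ with $c\le m\le C$ and $|\nabla m|\le C$. By Green's formula,
$$\int_\Gamma m\,w\,\partial_\nu w=\int_\Omega m|\nabla w|^2+w\nabla m\cdot\nabla w\ge c\|\nabla w\|_{L^2(\Omega)}^2-C\|w\|_{L^2(\Omega)}^2.$$
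Testing $\Delta w^2\ge0$ with the torsion function gives $\|w\|_{L^2(\Omega)}\le C\|w\|_{L^2(\Gamma)}$. So, for large $M$, $\mu^\Omega_k(k)\le-(c-C\eta)\|w\|_{H^1(\Omega)}^2$. ∎

We fix this $M$ from now on.

**Lemma 3.4.** *Fix $R,\tau$ and a sufficiently small $\eta$. If $y_{A_n}\to\bar y$ in $L^2(D)$, there are $k_n\in\mathcal K$ with $\|k_n\|_\infty\to0$ such that $\mu_n:=\mu^{A_n}_{k_n}$ satisfies*
$$\mu_n(k_n)=R\,\|\mu_n\|_*\qquad\text{for large }n.\tag{3.4}$$

*Proof.* By (3.3) and Lemma 3.1.2, $\ell\in L^1$ depends continuously on $(k,u)\in\mathcal K\times H_0^1(D)$.

We use Ky Fan's inequality [14]. It states that if $\Theta(k,h)$ is continuous in $k$, concave in $h$ and zero on the diagonal of a compact convex set, then $\Theta(k,\cdot)\le0$ for some $k$. With $\Theta(k,h):=\mu_k^{A_n}(h-k)$, we obtain $k_n\in\mathcal K$ such that
$$\mu_n(h)\le\mu_n(k_n)\qquad\text{for all }h\in\mathcal K.\tag{3.5}$$

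Take $h=0$. By Lemma 2.2.2, every cluster point $k$ of $(k_n)$ satisfies $\mu_k^\Omega(k)\ge0$. Lemma 3.3 gives $k=0$, so $\|k_n\|_\infty\to0$.

For large $n$ we thus have $\|k_n\|_\infty<\eta$. If $\|h\|_{1,\gamma}\le R$, then $k_n+t(h-k_n)\in\mathcal K$ for small $t>0$. Hence (3.5) holds for all such $h$, which is (3.4). ∎

## 4. Replacement of rough competitors

Let $Z$ be a relatively closed subset of $\Omega$ on which $\bar y\ne0$. It is the region where interior holes are permitted, and it may be empty. We consider open sets $A_n\subset D$ such that
$$|A_n\triangle\Omega|\to0,\qquad y_{A_n}\to\bar y\ \text{ in }L^2(D),\qquad\text{each compact subset of }\Omega\setminus Z\text{ eventually lies in }A_n.\tag{4.1}$$

**Proposition 4.1.** *Assume (4.1) and let $\Lambda>0$. There are deformations $\Phi_n\to\mathrm{id}$ in $C^2$ such that $\Omega_n:=\Phi_n(\Omega)$ has the following property.*

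*Let $\zeta_n$ be slopes for $(y_{A_n},y_{\Omega_n})$, let $|\varphi_n|\le\Lambda\operatorname{dist}(\cdot,\partial\Omega_n)$, and let $p_n\in H^1_0(\Omega_n)$ solve $-\Delta p_n+\zeta_np_n=\varphi_n$. Suppose that*
$$\liminf_{n\to\infty}\ \min_K\ \bar y\,p_n>0\qquad\text{for every nonempty compact }K\subset Z.\tag{4.2}$$
*Then there is $c>0$ such that, for large $n$,*
$$|A_n|-|\Omega_n|\ge\int_{\Omega_n}\varphi_n\,(y_{A_n}-y_{\Omega_n})\,dx+c\,|A_n\triangle\Omega_n|^2.$$

We first choose the parameters. Set
$$R:=\|\rho_0\|_{1,\gamma}+C_1\Lambda+2,$$
which is legitimate because $C_1$ does not depend on $R$. Then choose $\tau$, and finally $\eta$, so small that section 3 applies and
$$2\tau\|X\|_\infty C_1\Lambda\le\tfrac14\min\rho_0,\qquad\rho_k\ge\tfrac12\min\rho_0,\qquad\|\rho_k-\rho_0-k\|_{1,\gamma}\le1\quad\text{for }k\in\mathcal K.\tag{4.3}$$
Take $k_n$ from Lemma 3.4 and put $\Phi_n:=\Phi_{k_n}$. By Lemma 3.1.2, $\Phi_n\to\mathrm{id}$ in $C^2$ and $y_{\Omega_n}\to\bar y$ uniformly.

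We now use the notation of section 3.2 with $A=A_n$ and $k=k_n$, and mostly omit the index $n$. Constants may depend on anything except $n$, and $o(1)$ refers to $n\to\infty$. The relative energy and the lower order terms are
$$\mathcal E:=\int|G|^2+\int_{A\setminus\Omega_n}d,\qquad Q:=\int e^2+|e||\chi|+|e||G|.$$

The zero set of $\bar y$ in $\Omega$ is a compact subset of $\Omega\setminus(Z\cup\overline{N_{\tau_0}})$. Fix $\xi\in C_c^\infty(\Omega\setminus(Z\cup\overline{N_{\tau_0}}))$ equal to $1$ near this set. For large $n$ we have $\operatorname{supp}\xi\subset A\cap\Omega_n$, and $|v|\ge cd$ in $\Omega_n\cap\{\xi\ne1\}$. Together with (3.3), this gives
$$|e|=|v|\ge cd\ \text{ a.e. in }\Omega_n\setminus A,\qquad\int_{\Omega_n\setminus A}d+\int_{D\setminus\Omega_n}|e|+\int|\nabla(e^2)|\le CQ.\tag{4.4}$$

The proof of Proposition 4.1 has three steps. Lemma 4.2 expresses the change in the state through $\ell$. Lemma 4.3 shows that $Q$ is negligible. The identity (3.4) then gives the remaining linear term the right sign.

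**Lemma 4.2.** *For $\psi\in W^{1,\infty}(\Omega_n)$, put $F:=f-\beta(v)$ and*
$$\mathcal B(\psi):=\int_{\Omega_n}\psi e\,(F+\zeta v)+\nabla\psi\cdot(v\nabla e-e\nabla v).$$

1. *If $\psi\in W^{1,\infty}(D)$, then $\big|\int\psi\ell-\mathcal B(\psi)\big|\le C\|\psi\|_{W^{1,\infty}}Q$.*
2. *Let $p\in H_0^1(\Omega_n)$ solve $-\Delta p+\zeta p=\varphi$ with $|\varphi|\le Cd$. Then $\psi:=(1-\xi)p/v$ is bounded in $W^{1,\infty}(\Omega_n)$, and $\mathcal B(\psi)=\int_{\Omega_n}\varphi e$.*

*Proof.* 1. Let $\|\psi\|_{W^{1,\infty}}\le1$. Since $\operatorname{div}b=-F$ in $\Omega_n$, integration by parts and (4.4) give
$$2\int\psi\,b\cdot\nabla e=\int_{\Omega_n}2e\,(\psi F-\nabla\psi\cdot\nabla v)+O(Q).$$
Next, test the two state equations with $\psi u$ and $\psi v$. As $u(f-\beta(u))-vF=eF-\zeta e(v+e)$, we obtain
$$\int\psi(|\nabla u|^2-|\nabla v|^2)=\int\psi\,(eF-\zeta ve-\zeta e^2)-\nabla\psi\cdot\nabla\big(ve+\tfrac12e^2\big).$$
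By (4.4), the terms containing $e^2$ and the integral over $D\setminus\Omega_n$ are $O(Q)$. Subtract the two identities and use (3.3).

2. The bound follows from Lemma 3.2. Put $q:=(1-\xi)p\in H^2(\Omega_n)$. The field $v\nabla\psi=\nabla q-\psi\nabla v$ lies in $H^1(\Omega_n)$ and is $O(d)$, so it has zero trace. Its divergence is $\Delta q-\nabla\psi\cdot\nabla v+\psi F$. Integrating the term $v\nabla\psi\cdot\nabla e$ by parts, we find
$$\mathcal B(\psi)=\int_{\Omega_n}e\,(-\Delta q+\zeta q).$$
Since $-\Delta e+\zeta e=0$ near $\operatorname{supp}\xi$, we may replace $q$ by $p$. ∎

**Lemma 4.3.** *We have $Q\le o(1)\,(\mathcal E+\|\mu\|_*)$.*

*Proof.* *(I) The set where $u$ has the wrong sign.* In $N_{\tau_0}$, let $z:=(\sigma u)^-$. Then $z\le|e|$ by (3.2), and $\|z\|_\infty=o(1)$ by Lemma 2.2.2. Testing the equation for $u$ with $\sigma\theta^2z$ gives
$$\int\theta^2|\nabla z|^2\le C\int\theta^2z+C\|e\|_2^2.$$
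Almost everywhere in $\{z>0\}$ we have $c\le|b|\le|G|+|\nabla z|$. Hence
$$\int_{\{z>0\}}\theta^2\le C(\mathcal E+\|e\|_2^2)+o(1)\int_{\{z>0\}}\theta^2.$$
Absorbing the last term, we conclude that $\int\theta^2z\le o(1)(\mathcal E+\|e\|_2^2)$.

*(II) The term $\int|e||\chi|$.* In $N_{\tau_0}$ we have $|e||\chi|\le\sigma e\chi+2z$. By (3.3),
$$\int\theta^2\sigma e\chi|b|^2=-\frac12\int e^2\operatorname{div}(\theta^2\sigma b)-\int\theta^2\sigma e\,b\cdot G\le C\big(\|e\|_2^2+\|e\|_2\,\mathcal E^{1/2}\big).$$
Together with (I) and (3.2), this controls the integral over $N_{\tau/2}$. In $\Omega\setminus N_{\tau/2}$, (4.4) gives $|e||\chi|\le Ce^2$. Outside $\Omega\cup N_{\tau/2}$, Lemma 2.2.2 gives $|e||\chi|\le o(1)\,d\,1_A$. Altogether, for each $\epsilon>0$ and large $n$,
$$Q\le\epsilon\,\mathcal E+C_\epsilon\|e\|_2^2.\tag{4.5}$$

*(III) Interpolation.* Put $W:=\int_{\Omega_n}d\,|e|$, so that $W\to0$. The Sobolev inequality for $e^2$ and (4.4) give $\|e\|_4^2\le CQ$.

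Let $t>0$ and $U_t:=\Omega_n\cap\{d>t\}$. Outside $U_t$, the function $e$ vanishes except on a set of measure $Ct+o(1)$. By Hölder's and Young's inequalities,
$$\|e\|_2^2\le(Ct+o(1))^{1/2}\|e\|_4^2+(W/t)^{2/3}\|e\|_4^{4/3}\le C(t+o(1))^{1/2}Q+C_tW^2.$$
Insert this into (4.5), with $t$ small in terms of $\epsilon$. For large $n$ we get
$$Q\le2\epsilon\,\mathcal E+C'_\epsilon W^2.\tag{4.6}$$

*(IV) The term $W$.* Take $\psi$ from Lemma 4.2.2 with $\varphi=d\operatorname{sgn}e$, and let $h:=\psi\circ\Phi|_\Gamma$. Then $\|h\|_{1,\gamma}\le C_1$. The function $\omega:=\psi-\theta\,h\circ\pi$ on $\Omega_n$ vanishes on $\partial\Omega_n$. Its extension by zero is uniformly Lipschitz and satisfies $|\omega|\le Cd$. By Lemma 4.2 and (4.4),
$$W=\mathcal B(\psi)=\int\omega\ell+\mu(h)+O(Q)\le C(\mathcal E+Q+\|\mu\|_*).$$
Since $W\to0$, we have $W^2\le o(1)(\mathcal E+Q+\|\mu\|_*)$. The claim follows from (4.6), because $\epsilon$ is arbitrary. ∎

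*Proof of Proposition 4.1.* Let $\psi:=(1-\xi)p_n/v$ and $h:=\rho_k-\psi\circ\Phi|_\Gamma$. By (4.3) and Lemma 3.2, $\|h-k\|_{1,\gamma}\le R-1$. Hence (3.4) yields
$$\mu(h)\ge\mu(k)-(R-1)\|\mu\|_*=\|\mu\|_*.\tag{4.7}$$

Define
$$\omega:=\psi+\theta\,h\circ\pi\ \text{ in }\Omega_n,\qquad\omega:=(|b|^2+d)^{-1}\ \text{ in }D\setminus\Omega_n.$$
Both expressions equal $|b|^{-2}$ on $\partial\Omega_n$, so $\omega$ is bounded in $W^{1,\infty}(D)$. By Lemma 4.2,
$$\int_{\Omega_n}\varphi e=\mathcal B(\omega)-\mathcal B(\theta\,h\circ\pi)=\int\omega\ell-\mu(h)+O(Q).$$
Since $|A|-|\Omega_n|=\int\chi$, we arrive at
$$|A|-|\Omega_n|-\int_{\Omega_n}\varphi e=\int\chi\,(1-\omega|b|^2)+\int\omega|G|^2+\mu(h)+O(Q).\tag{4.8}$$

Consider the first term on the right. Outside $\Omega_n$, its integrand equals $1_A\,\omega d\ge c\,1_Ad$. In $\Omega_n$ we have $|1-\omega|b|^2|\le Cd$, so this part is $O(Q)$ by (4.4).

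For the second term we need a lower bound on $\omega$. In $\Omega_n\cap N_\tau$, (4.3) and Lemma 3.2 give
$$\psi+h\circ\pi=\rho_k\circ\pi+(\psi-\psi\circ\Phi\circ\pi)\ge\tfrac14\min\rho_0.$$
On the compact set $Z\setminus N_{\tau/2}$, (4.2) gives $\psi\ge c$. As $\omega=(1-\theta)\psi+\theta(\psi+h\circ\pi)$ in $\Omega_n$, it follows that $\omega\ge c$ on $Z\cup N_{\tau/2}\cup(D\setminus\Omega)$.

By the uniform Lipschitz bound, $\omega\ge c/2$ outside a fixed compact set $K_1\subset\Omega\setminus Z$. Near $K_1$ we have $G=\nabla e$ and $-\Delta e+\zeta e=0$ for large $n$. Caccioppoli's inequality thus gives $\int_{K_1}|G|^2\le CQ$.

With (4.7), the right-hand side of (4.8) is therefore at least $c\,\mathcal E+\|\mu\|_*-CQ$. By Lemma 4.3, this is at least $c'(\mathcal E+Q)$ for large $n$. Finally, $|D\cap\{d<t\}|\le Ct$ for all $t>0$, and so
$$|A\triangle\Omega_n|^2\le C\int d\,|\chi|\le C(\mathcal E+Q).\qquad∎$$

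Let $\Gamma_\delta:=\{x:\operatorname{dist}(x,\Gamma)<\delta\}$. For $Z=\emptyset$, condition (4.2) is void, and we obtain the following result.

**Theorem 4.4 (Replacement).** *Let $\Omega$ be regular and $\Lambda,\epsilon>0$. There is $\delta>0$ with the following property. For every open $A\subset D$ with $A\triangle\Omega\subset\Gamma_\delta$, there is a deformation $\Phi$ with $\|\Phi-\mathrm{id}\|_{C^2}<\epsilon$ such that $\Omega':=\Phi(\Omega)$ satisfies*
$$|\Omega'|+\Lambda\int_{\Omega'}|y_A-y_{\Omega'}|\operatorname{dist}(x,\partial\Omega')\,dx\le|A|.$$

*Proof.* Otherwise there are counterexamples $A_n$ with $\delta=1/n$. By Lemma 2.2.3 they satisfy (4.1) with $Z=\emptyset$. Proposition 4.1 with $\varphi_n=\Lambda d\operatorname{sgn}e$ gives a contradiction. ∎

## 5. Correlation between the notions of local optimality

We can now prove the main results. Let $\partial\beta$ denote Clarke's subdifferential, and let $I_\beta$ be the smallest closed interval containing all difference quotients of $\beta$ on $[0,M_0]$. Recall that $\beta(0)=0$.

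**Theorem 5.1.** *Let $\bar g\in\mathcal F_{\mathfrak s}$ be a $C^2$-local optimum with $\bar g<0$ on $\bar E$, and let $\Omega:=\Omega_{\bar g}$.*

1. *There is $\delta>0$ such that $J(\Omega)\le J(A)$ for all open $A\subset D$ with $A\triangle\Omega\subset\Gamma_\delta$. In particular, $\bar g$ is an $L^\infty$-local optimum and an $H^s$-local optimum for all $s\in(1,2]$.*
2. *If $\bar y\,p_\zeta>0$ in $\Omega\setminus E$ for every measurable $\zeta$ with $\zeta\in\partial\beta(\bar y)$ a.e., then $\bar g$ is an $H^1$-local optimum.*
3. *Suppose that $f\ge0$ and that $p_\zeta>0$ in $\Omega\setminus E$ for every measurable $\zeta:\Omega\to I_\beta$. Then there is $\delta>0$ such that $J(\Omega)\le J(A)$ for all open $A$ with $E\subset A\subset D$ and $|A\triangle\Omega|<\delta$. In particular, $\bar g$ is an $L^2$-local optimum. The condition on $p_\zeta$ holds if $\bar y\le y_d$ in $E$.*

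*Proof.* By Proposition 2.6, $\Omega$ is regular. In each case we assume that the assertion fails along a sequence $A_n$ with $J(A_n)<J(\Omega)$.

*(I) The common argument.* Suppose that (4.1) holds. Apply Proposition 4.1 with
$$\Lambda:=\frac{4(\|y_d\|_\infty+M_0)}{\alpha\operatorname{dist}(E,\Gamma)},\qquad\varphi_n:=\frac2\alpha\,1_E\,(y_d-y_{\Omega_n}).$$
If (4.2) holds along a subsequence, then expanding the square in $J$ gives, for large $n$,
$$J(A_n)-J(\Omega_n)\ge\alpha\Big(|A_n|-|\Omega_n|-\int\varphi_n(y_{A_n}-y_{\Omega_n})\Big)\ge c\,|A_n\triangle\Omega_n|^2.\tag{5.1}$$
By (2.1), $J(A_n)\ge J(\Omega_n)\ge J(\Omega)$, a contradiction. It remains to verify (4.1) and (4.2).

*(II) Part 1.* Take $Z=\emptyset$. Then (4.1) follows from Lemma 2.2.3, and (4.2) is void. For the last assertion, note that $\Omega_g\triangle\Omega\subset\{|\bar g|\le\|g-\bar g\|_\infty\}$ and that $H^s(D)\hookrightarrow L^\infty(D)$ for $s>1$.

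*(III) Part 2.* Here $A_n=\Omega_{g_n}$ with $g_n\to\bar g$ in $H^1(D)$. Take $Z=\Omega\setminus E$, on which $\bar y\neq0$ by hypothesis. Given $\phi\in C_c^\infty(\Omega)$, choose $t>0$ with $\bar g\le-t$ on $\operatorname{supp}\phi$. The functions $\phi\min\{g_n^-/t,1\}\in H_0^1(A_n)$ converge to $\phi$ in $H^1$. So Lemma 2.2.3 gives (4.1).

Choose slopes with $\zeta_n=\min\partial\beta(\bar y)$ where $y_{A_n}=y_{\Omega_n}$. Along a subsequence, both states converge to $\bar y$ a.e., and $\zeta_n$ converges weakly-$*$ to some $\zeta$. For a.e. $x$, all cluster points of $\zeta_n(x)$ lie in the interval $\partial\beta(\bar y(x))$. Hence $\zeta\in\partial\beta(\bar y)$ a.e. The $p_n$ are uniformly Lipschitz by Lemma 3.2, so $p_n\to p_\zeta/\alpha$ uniformly. This proves (4.2).

*(IV) Part 3.* Again take $Z=\Omega\setminus E$. The strong maximum principle gives $\bar y>0$ in $\Omega$. Along a subsequence, $y_{A_n}\rightharpoonup u$ in $H_0^1(D)$, and $u\in H_0^1(\Omega)$ because $|A_n\triangle\Omega|\to0$.

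By Lemma 2.2.1, $\lambda:=\Delta u-\beta(u)+f\in H^{-1}(\Omega)$ is a nonnegative measure, and it vanishes in $E$. Let $\zeta$ be a slope for $(\bar y,u)$ with values in $I_\beta$. Then $(-\Delta+\zeta)(\bar y-u)=\lambda$. Passing to the limit in $J(A_n)<J(\Omega)$, we find
$$0\ge\int_E(u-y_d)^2-(\bar y-y_d)^2\ge2\int_E(y_d-\bar y)(\bar y-u)=\int_{\Omega\setminus E}p_\zeta\,d\lambda.$$
Thus $\lambda=0$ and $u=\bar y$, which gives (4.1). Condition (4.2) follows as in (III), now with slopes taking values in $I_\beta$.

Finally, let $\bar y\le y_d$ in $E$. Since $y_d\not\equiv\bar y$ by Proposition 2.6, the strong maximum principle gives $p_\zeta>0$ in $\Omega$. ∎

**Remark 5.2 (Growth and sign conditions).** By (5.1), quadratic growth in $|A\triangle\Omega|$ under $C^2$-small deformations also carries over to the sets in part 1. For smooth $\beta$, the hypothesis of part 2 says that the topological derivative [18] is positive in $\Omega\setminus E$. Under this strict sign, smooth boundary variations alone decide $H^1$-local optimality.

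**Theorem 5.3 (The Sobolev scale).** *Let $0\le s<t\le2$. The following are equivalent.*

1. *For all data satisfying Assumption 2.1, every $H^t$-local optimum $\bar g$ with $\bar g<0$ on $\bar E$ is an $H^s$-local optimum.*
2. *$s>1$.*

*Proof.* An $H^t$-local optimum is a $C^2$-local optimum, so Theorem 5.1.1 settles the case $s>1$. For $s\le1$ we construct counterexamples.

*(I) An exact formula.* Let $D=B_2$, $\beta=0$, $\alpha=1$ and $\bar g=|x|^2-1$, so that $\Omega=B_1$. Below we choose a compact set $S\subset\bar B_{1/4}$ such that $E:=B_{1/2}\setminus S$ is connected. We also choose $\tilde y\in C^3(\bar D)$ with
$$\tilde y=-\log|x|\ \text{ for }|x|\ge\tfrac12,\qquad\nabla\tilde y=0\ \text{ a.e. in }S.$$
Put $f:=-\Delta\tilde y$ and $y_d:=\tilde y+f/2$. Then $\bar y=1_\Omega\tilde y$, and $f=0$ a.e. outside $E$.

For open $A$ with $E\subset A\subset D$, define $e,\chi,G,\ell$ as in section 3.2, with $\Omega$ in place of $\Omega_k$ and $b=\nabla\tilde y$. By (3.3) and the state equations, $\int\ell=\int fe$. Therefore
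$$J(A)-J(\Omega)=\int_Ee^2+\int|G|^2+\int\chi\,(1-|b|^2).$$
The last integrand is nonnegative for $|x|\ge1/2$, and $\chi b=0$ a.e. in $B_{1/2}$. With $K:=S\setminus A$, Poincaré's inequality gives
$$J(A)-J(\Omega)\ge c\,\|e\|^2_{H^1(B_{1/2})}-|K|.\tag{5.2}$$
In the special case $A=\Omega\setminus K$, we have
$$J(A)-J(\Omega)=\int_Ee^2+\int_\Omega|\nabla e|^2-|K|.\tag{5.3}$$

Suppose that $K\subset S$ is a finite union of disjoint closed discs $\bar B_r(x_i)$. Let $\xi\in C_c^\infty(\Omega;[0,1])$ equal $1$ near $K$. For each $\epsilon>0$, the function
$$g:=(1-\xi)\bar g+\epsilon\,\bar g\prod_i(|x-x_i|^2-r^2)\tag{5.4}$$
lies in $\mathcal F_{\mathfrak s}$ and generates $\Omega\setminus K$. For small $\epsilon$, $\|g-\bar g\|_{H^s}\le C\|\xi\|_{H^s}$.

*(II) The case $s\le1<t$.* Take $S=\bar B_{1/4}$ and $\tilde y=0$ in $S$. If $g$ is close to $\bar g$ in $H^t$, then $S\subset\Omega_g$. By (5.2), $\bar g$ is an $H^t$-local optimum.

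Removing a small disc $\bar B_r$ lowers the area and leaves the state unchanged. Points have zero capacity, so $\xi$ in (5.4) can be taken arbitrarily small in $H^1$ as $r\to0$. Hence $\bar g$ is not an $H^s$-local optimum.

*(III) The case $s<t\le1$: construction.* Choose $\kappa$ with $2-2t<\kappa<2-2s$, and put $\lambda:=4^{-1/\kappa}<1/2$. Starting from $[-\frac18,\frac18]^2$, repeatedly replace each square by its four corner squares of ratio $\lambda$. Generation $j$ consists of $4^j$ squares of side $l_j=\lambda^j/4$. The limit Cantor set $\mathcal C$ is a null set.

In each square of generation $j$, take the concentric square of side $(1-2\lambda)l_j/2$ and call it a *core*. The open doubles of all cores are pairwise disjoint. Let $\xi_j$ be the sum of $4^j$ rescaled copies of a fixed cutoff function, equal to $1$ on the cores of generation $j$ and supported in their open doubles. Interpolation between $L^2$ and $H^1$ gives
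$$\|\xi_j\|_{H^s}^2\le C4^j\lambda^{2j(1-s)}=C\lambda^{j(2-2s-\kappa)}\to0.\tag{5.5}$$

Fix $\phi\in C_c^\infty(B_1)$ with $\phi=1$ in $B_{1/2}$. Put $C_2:=\|\nabla\phi\|_2^2+1$ and $a_j:=a_0\lambda^{4j}$. Divide each core of generation $j$ into $n_j^2$ equal square cells. Place equal closed discs at the centres of these cells, so that their union $S_j$ has area
$$|S_j|=C_2a_j^2.$$
For small $a_0>0$, each disc lies in the interior of its cell, whatever $n_j$ is.

Let $S:=\mathcal C\cup\bigcup_jS_j$, which is compact. The set $E$ is connected, being the increasing union of the complements in $B_{1/2}$ of finitely many disjoint closed squares and discs. In $B_{1/4}$ we put $\tilde y:=\sum_ja_j\xi_j$, a series that converges in $C^3$. Then $\tilde y=a_j$ near $S_j$.

Let $\mathfrak m_j$ be the normalized area measure on $S_j$. If $n_j$ is large enough, then
$$\mathfrak m_j(B_r(x))\le Cr^\kappa\qquad\text{for all }x,r,j.\tag{5.6}$$
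For $r\ge l_j$ this holds because each square of generation $i\le j$ has mass $4^{-i}=\lambda^{i\kappa}$. For $r$ between the cell size and $l_j$, the mass is at most $C4^{-j}(r/l_j)^2\le Cr^\kappa$. Below the cell size it is at most $Cr^2/|S_j|$, which is less than $r^\kappa$ when $n_j$ is large.

By Adams' trace inequality [2, Thm. 7.2.2], (5.6) implies
$$\|z\|_{L^q(\mathfrak m_j)}\le C_q\|z\|_{H^{1-\kappa/q}(B_{1/2})}\qquad\text{for all }q>2,\text{ uniformly in }j.\tag{5.7}$$

*(IV) $\bar g$ is not an $H^s$-local optimum.* For $A=\Omega\setminus S_j$, the function $e\in H_0^1(\Omega)$ is harmonic in $A$ and equals $-a_j$ on $S_j$. Hence $|e|\le a_j$ and $\|\nabla e\|_2\le a_j\|\nabla\phi\|_2$. Since $|E|<1$, (5.3) gives $J(A)<J(\Omega)$. By (5.4) and (5.5), these sets have shape functions that converge to $\bar g$ in $H^s$.

*(V) $\bar g$ is an $H^t$-local optimum.* Let $A=\Omega_g$ and $\epsilon>0$. On $K=S\setminus A$ we have $g-\bar g\ge3/4$. Choose $q>2$ with $1-\kappa/q\le t$. If $\|g-\bar g\|_{H^t}$ is small, then (5.7) gives $\mathfrak m_j(K)\le\epsilon$ for all $j$.

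Put $P:=\|e\|_{H^1(B_{1/2})}^2$. Since $e=-a_j$ a.e. in $K\cap S_j$, (5.7) with $q=4$ gives $a_j^4\,\mathfrak m_j(K)\le CP^2$. Consequently,
$$|K|=C_2\sum_ja_j^2\,\mathfrak m_j(K)\le C\sum_j\min\{\epsilon a_j^2,\ P^2a_j^{-2}\}\le C\sqrt\epsilon\,P,$$
where the geometric sums are split at $a_j^2=P/\sqrt\epsilon$. For small $\epsilon$, (5.2) yields $J(A)\ge J(\Omega)$. ∎

**Remark 5.4 (Scope).** Assumption 2.1 is stronger than the setting of [4], where $f,y_d\in L^2$ and $\alpha\ge0$. The condition $\bar g<0$ on $\bar E$ also appears in [5, Assumption 3.4], and we do not treat shapes whose boundary touches $\bar E$. This excludes the sign conditions of [4, Thm. 5.2], under which $J$ increases with the domain and such contact is forced. For $t\le1$, the counterexamples use an infinitely connected observation set, as [4] permits. We do not claim that all exponents in $[0,1]$ remain distinct for smooth $E$.

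## Appendix A. A useful decomposition

**Lemma A.1.** *Let $U\subset\mathbb R^2$ be open and bounded, let $d:=\operatorname{dist}(\cdot,\partial U)$, and let $\phi$ be measurable with $|\phi|\le d$ in $U$. There is $q\in C^1(U)$ with $|q|\le Cd^3$ and $|\nabla q|\le Cd^2$ such that $\Delta q-\phi$, extended by zero, is Lipschitz with constant $C$. The constant $C$ is absolute.*

*Proof.* Take a Whitney decomposition of $U$ into squares $W_i$ of side $l_i$ [19, Ch. VI]. The dilated squares $\frac98W_i$ lie in $U$ and have bounded overlap, and $d$ is comparable to $l_i$ on them. Let $\eta_i$ be rescaled cutoff functions supported in $\frac98W_i$ and equal to $1$ on $\frac{17}{16}W_i$.

Let $z_i$ be the Newtonian potential of $\phi1_{W_i}$, formed with the fundamental solution that vanishes at distance $l_i$. On $\frac98W_i$ we have $|z_i|\le Cl_i^3$ and $|\nabla z_i|\le Cl_i^2$. On $\operatorname{supp}\nabla\eta_i$, the function $z_i$ is harmonic and $|D^2z_i|\le Cl_i$.

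Thus $q:=\sum_i\eta_iz_i$ satisfies the asserted bounds. Moreover,
$$\Delta q-\phi=\sum_i\big(2\nabla\eta_i\cdot\nabla z_i+z_i\Delta\eta_i\big)$$
is smooth in $U$, is bounded by $Cd$, and has gradient bounded by $C$. ∎
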